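\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{mydef}{Definition}
\newtheorem{myth}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Smooth Superposition Theorem for Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov's superposition theorem represents every continuous function by a network of fixed size, but with rough transfer functions. We show that the roughness is avoidable outside a set of arbitrarily small measure. For every $s$, one architecture with three hidden layers and $C^s$ transfer functions represents every sufficiently smooth function of $n$ variables \emph{exactly} on a fixed set of measure at least $1-\eps$. Only the middle layer depends on the target, and it receives a single scalar. For $s\le n$ it is enough that the target has $(n+1)s$ derivatives, while no fixed architecture with uniformly bounded norms can manage with fewer than $ns$. For networks of the form that we use, we find the exact threshold for all $s$ and $n$.
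\end{abstract}

\section{Introduction}

A shallow network with $N$ smooth units approximates a function of $n$ variables with $m$ derivatives to within $cN^{-m/n}$ \citep{mhaskar}. \citet{mccane} ask what depth adds on this class. They propose to fit residuals one after another, and to pass through narrow layers by means of a Hilbert curve. The most that such a programme could deliver is a network of fixed size, made of smooth functions of one variable, with no error at all.

Without smoothness such networks exist \citep{kolmogorov}. The inner functions can be made Lipschitz \citep{fridman}, and with discontinuous inner functions the outer function can inherit H\"older continuity from the target \citep{schmidthieber}. With smoothness the classical results are negative. Analytic functions of one variable do not generate all analytic functions of two \citep{ostrowski}. Superpositions of $C^s$ functions of one variable miss some $C^r$ functions of $n$ variables if $r<ns$ \citep{vitushkin54}. If the inner functions in Kolmogorov's formula are fixed and $C^1$, then some analytic functions are missed \citep{vitushkin64,henkin}. These results, surveyed by \citet{vitushkin04}, are the basis of the view that Kolmogorov's theorem is irrelevant to learning \citep{girosi}. Fixed-size networks with a special analytic sigmoid do approximate every continuous function \citep{maiorov}, but the representation is not exact and the weights are unbounded. The question has returned with Kolmogorov--Arnold networks. \citet{liu} ask whether greater depth permits smoother transfer functions, and \citet{samadi} point to the obstructions above.

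For learning, it is natural to allow failure on a small fraction of the inputs. This paper shows that the answer then changes. For every $s$, every sufficiently smooth $f$ satisfies
\begin{equation}\label{eq-form}
f(x)=\sum_{q=1}^{Q} g_q\Big(\ip{w_q}{x}+b_q\big(\phi_1(x_1)+\dots+\phi_n(x_n)\big)\Big)
\end{equation}
on a set of measure at least $1-\eps$, where all of $g_q,b_q,\phi_p$ are $C^s$. The number of terms is independent of $f$ and $\eps$. Only the $b_q$ depend on $f$, and only the $\phi_p$ depend on $\eps$. We also determine how smooth $f$ must be, and show that $s=\infty$ is impossible. We know of no earlier exact representation of this kind with every layer $C^s$.

The result does not follow by applying Lusin's theorem to a rough representation, since a continuous function need not agree with a $C^1$ function on any set of positive measure. It is closer in spirit to the theorem of \citet{alberti} that every vector field is a gradient outside a small set. We take from Kolmogorov the idea of labelling small cubes by a sum of step functions, and use it in a digit-interleaving form like that of \citet{schmidthieber}. Once smoothed, such a label has zero gradient on the good set, so no smooth function of the label alone can reproduce the derivatives of $f$. The new ingredient is the outer layer, which turns piecewise constant biases into local Taylor polynomials at infinitely many scales at once.

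\section{Definitions}

Throughout, $n\ge2$, $I=[0,1]$, and $|K|$ is the Lebesgue measure of $K$. For a function of one variable, $\|g\|_{C^s}=\max_{l\le s}\sup|g^{(l)}|$.

\begin{mydef}[$\|u\|_X$] A scaled norm.
Fix $r=d+\alpha$ with $d\ge0$ an integer and $0<\alpha\le1$. For a function $u$ on a cube $X$ of side $h$, let $\|u\|_X$ be the largest of the numbers
\[
h^{|\beta|}\sup_X|\partial^\beta u|\quad(|\beta|\le d),
\qquad
h^r\sup_{x\ne x'\in X}\frac{|\partial^\beta u(x)-\partial^\beta u(x')|}{|x-x'|^\alpha}\quad(|\beta|=d).
\]
\end{mydef}

\begin{mydef}[$U_r$] The target class.
Let $U_r$ be the set of $f$ with $\|f\|_{I^n}\le1$. For an integer $m$, $U_m$ contains a fixed multiple of the unit ball of the Sobolev space $W^{m,\infty}(I^n)$. If $r'>r$, then $U_r$ contains a fixed multiple of $U_{r'}$.
\end{mydef}

\begin{mydef}[$V_N^s$] The class of networks with $N$ units and $C^s$ transfer functions.
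Each unit applies its own $C^s$ function $\R\to\R$ to an affine combination of the inputs and the earlier units. The output is an affine combination of the inputs and all units. Depth and skip connections are unrestricted.
\end{mydef}

\begin{mydef}[$\Phi$] An encoder.
An encoder is a function $\Phi(x)=\phi_1(x_1)+\dots+\phi_n(x_n)$. It is \emph{flat on} $K\subset I$ if $\phi_p'=0$ on $K$ for every $p$.
\end{mydef}

Thus \eqref{eq-form} is a network with three hidden layers, the last of which also receives the input coordinates. We call the $b_q$ \emph{tables} and the $g_q$ \emph{decoders}.

\begin{mydef}[$S_{N,n}$] The class of shallow networks.
Fix $\sigma:\R\to\R$ that is infinitely differentiable and is not a polynomial on any interval. Let $S_{N,n}$ be the set of functions $x\mapsto\sum_{k=1}^Na_k\sigma(\ip{w_k}{x}+c_k)$ on $\R^n$.
\end{mydef}

\section{Representation and Approximation Bounds}

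Our point of comparison is the bound for shallow networks. We use it only in Theorem~\ref{th-approx}, and only with one input variable.

\begin{myth}[Theorem 2.1 of \citealp{mhaskar}]\label{th-shallow}
Let $n,m\ge1$ be integers. If $f$ has continuous derivatives up to order $m$ on $I^n$, and $f$ and these derivatives are bounded by $1$, then some member of $S_{N,n}$ is uniformly within $cN^{-m/n}$ of $f$, with $c$ independent of $f$ and $N$.
\end{myth}

The main theorem allows each layer its own smoothness.

\begin{myth}[Smooth Superposition]\label{th-main}
Let $s_1,s_2,s_3\ge1$ be integers, and let
\begin{equation}\label{eq-D}
r>D:=s_2\max(s_1,n)+s_3-1 .
\end{equation}
There are an integer $Q$, a constant $c$, vectors $w_1,\dots,w_Q\in\R^n$ and decoders $g_1,\dots,g_Q\in C^{s_3}(\R)$, all depending only on $n,r,s_1,s_2,s_3$, with the following property. One can assign
\begin{itemize}
\item to each $f\in U_r$, tables with $\|b_q\|_{C^{s_2}}\le c$;
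\item to each $\eps\in(0,1)$, a compact set $K\subset I$ with $|K^n|\ge1-\eps$, and an encoder that is flat on $K$ and has $\|\phi_p\|_{C^{s_1}}\le c\,\eps^{-s_1}$;
\end{itemize}
so that \eqref{eq-form} holds for every $f$, every $\eps$ and every $x\in K^n$.
\end{myth}

In particular, all three layers can be $C^s$ for targets in $W^{m,\infty}(I^n)$ with $m=s(\max(s,n)+1)$.

The idea is as follows. Let $\gamma$ be a sum of sine waves with rapidly decreasing periods, each a multiple of the next. If $z$ is a multiple of one of these periods, then that wave and all finer ones cancel exactly in $\gamma(t+z)-\gamma(t)$. They remain in reserve until a small change in $z$ brings the next one into play. We use them to correct the residual on smaller and smaller cubes. All the corrections are added to the same finitely many biases, so the network does not grow.

\begin{proof}
We may assume that $r=D+\alpha$ with $0<\alpha<1$.

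\medskip\noindent\emph{Step 1: scales.}
Put
\[
\tau=\frac{\alpha}{8s_2},\qquad \kappa=\max(s_1,n)+\tau,\qquad a=D+\frac\alpha2,\qquad e=a-s_3+1-\tau .
\]
Since $D\ge s_3+1$, the following strict inequalities hold at $\theta=1$. Fix $\theta>1$ for which they still hold:
\begin{equation}\label{eq-theta}
\kappa>\theta s_1,\qquad e>\theta\kappa s_2,\qquad 2a-s_3-\tau>\theta a,\qquad e>\theta\big(a-s_3+\tfrac12\big).
\end{equation}
Fix an integer $J$ with $\theta^{J-1}\ge r+1$. Let $N_0$ be a large integer, and set
\[
N_k=\lceil\theta N_{k-1}\rceil\ \ (k\ge1),\qquad h_k=2^{-N_k}\ \ (k\ge0),\qquad h_{-1}=1 .
\]
Then $L_k=h_{k-1}/h_k$ is an integer for $k\ge0$, and
\begin{equation}\label{eq-scales}
\tfrac12h_{k-1}^\theta\le h_k\le h_{k-1}^\theta\ \ (k\ge1),\qquad h_{k+J-1}\le h_k^{r+1}\ \ (k\ge0).
\end{equation}
We take $N_0$ large enough that $\sum_{k\ge0}h_k^\tau\le1$ and $L_k^\tau\ge20$ for all $k\ge0$. One more requirement on $N_0$ appears in Step 3. The letter $C$ denotes constants independent of $f$, $\eps$, $k$ and $N_0$.

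A \emph{$k$-cube} is one of the half-open dyadic cubes of side $h_k$ that partition $[0,1)^n$. We replace $f$ by $h_0^af$, and undo this at the end by multiplying the decoders by $h_0^{-a}$. Thus $\|f\|_X\le h_0^a$ on every $0$-cube $X$.

\medskip\noindent\emph{Step 2: the decoders.}
Let $\chi_1=\sin$ and $\chi_2=-\cos$. Consider the finitely many indices $q=(j,v,\nu)$, where $j$ is a residue modulo $J$, $v\in\Z_{\ge0}^n$ has $v_1+\dots+v_n\le D$, and $\nu\in\{1,2\}$. We call $j$ the \emph{family} of $q$, and write $v_q=v$ and $\chi_q=\chi_\nu$. Define
\begin{equation}\label{eq-gamma}
\gamma_q(t)=\sum_{l\ge1,\ l\equiv j\ (\mathrm{mod}\ J)}h_{l-1}^{s_3+\tau}\,\chi_q(t/h_{l-1}).
\end{equation}
The series converges in $C^{s_3}$, and its term with index $l$ has period $2\pi h_{l-1}$.

We need the following interpolation fact. Given $\xi^0\in\R^n$ and real Taylor coefficients up to order $D$, all bounded by $A$, some combination $\sum A_q\chi_q'(\ip{v_q}{\xi})$ over any one family has these coefficients at $\xi^0$, with $|A_q|\le CA$ uniformly in $\xi^0$. Indeed, for $|\beta|\le D$ the product $\prod_p(\exp(\mathrm i(\xi_p-\xi_p^0))-1)^{\beta_p}$ is a combination of the functions $\exp(\mathrm i\ip{v}{\xi})$ with bounded coefficients. It equals $\mathrm i^{|\beta|}(\xi-\xi^0)^\beta$ plus terms of higher order. Solve the resulting triangular system and take real parts.

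\medskip\noindent\emph{Step 3: correcting the residual.}
For every $k\ge1$ and every $k$-cube $X$ we choose numbers $z_{q,X}$ and a polynomial $P_X$ of degree less than $s_3$, subject to these rules:
\begin{enumerate}
\item[(i)] $z_{q,X}=0$ unless $q$ belongs to the family of $k$ modulo $J$;
\item[(ii)] $z_{q,X}\in2\pi h_{k+J-1}\Z$;
\item[(iii)] $z_{q,X}$ and the coefficients of $P_X$ are at most $Ch_{k-1}^e$ in absolute value.
\end{enumerate}
Let $X_l(x)$ be the $l$-cube containing $x$. Put $Z_{q,k}(x)=\sum_{l=1}^kz_{q,X_l(x)}$ and
\begin{equation}\label{eq-Fk}
F_k(x)=\sum_q\Big[\gamma_q\big(\ip{v_q}{x}+Z_{q,k}(x)\big)-\gamma_q\big(\ip{v_q}{x}\big)\Big]-\sum_{l=1}^kP_{X_l(x)}(x).
\end{equation}
By (i) and (ii), all terms of \eqref{eq-gamma} with index greater than $k$ cancel in \eqref{eq-Fk}. So $F_k$ is infinitely differentiable on each $k$-cube. We show by induction that the choices can be made so that
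\begin{equation}\label{eq-ind}
\|f-F_k\|_X\le h_k^a\qquad\text{for every $k$-cube }X .
\end{equation}
This holds for $k=0$, where $F_0=0$.

Let $k\ge1$, and write $y=h_{k-1}$, $h=h_k$ and $R=f-F_{k-1}$. Fix a $k$-cube $X$ with centre $x^0$. In the rest of this step, $q$ runs over the family of $k$. Apply \eqref{eq-ind} on the $(k-1)$-cube containing $X$, and then the interpolation fact with $\xi=x/y$. We obtain
\[
T(x)=\sum_qA_q\,\chi_q'\big(\ip{v_q}{x}/y\big),\qquad |A_q|\le Cy^a,
\]
with the same derivatives as $R$ at $x^0$ up to order $D$. The derivatives of order $D$ of $R$ and of $T$ have $\alpha$-H\"older constant at most $Cy^{a-r}$ on $X$. Taylor's theorem gives
\begin{equation}\label{eq-err1}
\|R-T\|_X\le Cy^{a-r}h^r=Ch^a(h/y)^{\alpha/2}.
\end{equation}

Let $z_q=z_{q,X}$ be a point of $2\pi h_{k+J-1}\Z$ nearest to $A_qy^{1-s_3-\tau}$. By \eqref{eq-scales} the rounding error is at most $\pi h^{r+1}$, so $|z_q|\le Cy^e$.

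Write $t_q=\ip{v_q}{x}$, and let $Z_q$ be the constant value of $Z_{q,k-1}$ on $X$. By (i) and (ii), $Z_q\in2\pi y\Z$. Let $\Gamma_q$ be the sum of the terms of \eqref{eq-gamma} with index less than $k$. The terms with index greater than $k$ have index at least $k+J$, so $z_q$ is a period of each of them. Hence on $X$
\[
F_k-F_{k-1}=W+B-P_X,
\]
where
\begin{align*}
W&=\sum_qy^{s_3+\tau}\big[\chi_q((t_q+z_q)/y)-\chi_q(t_q/y)\big],\\
B&=\sum_q\big[\Gamma_q(t_q+Z_q+z_q)-\Gamma_q(t_q+Z_q)\big].
\end{align*}

The term $W$ is the intended correction. Expand $\chi_q$ and its first $D+1$ derivatives to first order in $z_q/y$. Since $h\le y$, this gives
\begin{equation}\label{eq-err2}
\|W-T\|_X\le C\big(y^{s_3+\tau}(y^e/y)^2+h^{r+1}\big)=C\big(y^{2a-s_3-\tau}+h^{r+1}\big).
\end{equation}

The term $B$ is the unintended response of the coarser waves. It may be much larger than $W$, but it is nearly a polynomial. Each term of $\Gamma_q$ has index $l\le k-J$, so $h_{l-1}\ge h^{1/2}$ by \eqref{eq-scales}. Therefore $|\Gamma_q^{(i)}|\le h^{-\max(0,\,i-s_3)/2}$ for all $i$, and
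\begin{equation}\label{eq-B}
|\partial^\beta B|\le Cy^e\,h^{-\max(0,\,|\beta|+1-s_3)/2}\qquad(|\beta|\le D+1).
\end{equation}
Let $P_X$ be the Taylor polynomial of $B$ at $x^0$ of degree $s_3-1$. By \eqref{eq-B} its coefficients are at most $Cy^e$, and this remains true in the monomial basis because $x^0\in I^n$. So (iii) holds. For $s_3\le|\beta|\le D+1$, \eqref{eq-B} gives $h^{|\beta|}|\partial^\beta B|\le Cy^eh^{s_3-1/2}$. Taylor's theorem now gives
\begin{equation}\label{eq-err3}
\|B-P_X\|_X\le Cy^eh^{s_3-1/2}.
\end{equation}

We have $f-F_k=(R-T)-(W-T)-(B-P_X)$ on $X$. Add \eqref{eq-err1}, \eqref{eq-err2} and \eqref{eq-err3}, and use $y^\theta/2\le h\le y^\theta$:
\[
h^{-a}\|f-F_k\|_X\le C\Big(y^{(\theta-1)\alpha/2}+y^{2a-s_3-\tau-\theta a}+y+y^{e-\theta(a-s_3+1/2)}\Big).
\]
All exponents are positive by \eqref{eq-theta}, and $y\le h_0$. So the right side is at most $1$ if $N_0$ is large enough, independently of $k$ and $f$. Fix such an $N_0$. This proves \eqref{eq-ind}.

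By (iii), the sums
\begin{equation}\label{eq-sums}
Z_q(x)=\sum_{k\ge1}z_{q,X_k(x)},\qquad Y_\beta(x)=\sum_{k\ge1}\big(\text{coefficient of $x^\beta$ in }P_{X_k(x)}\big)
\end{equation}
converge. Letting $k\to\infty$ in \eqref{eq-Fk}, we find that for all $x\in[0,1)^n$
\begin{equation}\label{eq-limit}
f(x)=\sum_q\Big[\gamma_q\big(\ip{v_q}{x}+Z_q(x)\big)-\gamma_q\big(\ip{v_q}{x}\big)\Big]-\sum_{|\beta|<s_3}Y_\beta(x)\,x^\beta .
\end{equation}

\medskip\noindent\emph{Step 4: the tables.}
For $t\in[0,1)$ and $k\ge0$, let $d_k(t)\in\{0,\dots,L_k-1\}$ be the remainder of $\lfloor t/h_k\rfloor$ modulo $L_k$. Put $\Delta_k=h_k^\kappa$ and
\begin{equation}\label{eq-step}
\phi_p^0(t)=\sum_{k\ge0}\Delta_kL_k^{p-1}d_k(t),\qquad \Phi^0(x)=\sum_{p=1}^n\phi^0_p(x_p)=\sum_{k\ge0}c_k(x),
\end{equation}
where $c_k(x)=\Delta_k\sum_pL_k^{p-1}d_k(x_p)$. The number $c_k(x)$ is an integer multiple of $\Delta_k$. It determines the position of $X_k(x)$ inside $X_{k-1}(x)$, where $X_{-1}=[0,1)^n$. Since $\kappa\ge n+\tau$,
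\[
0\le c_k<\Delta_kL_k^n\le\Delta_{k-1}L_k^{-\tau}\le\Delta_{k-1}/20,
\qquad\text{and so}\qquad
0\le\sum_{l>k}c_l\le\Delta_k/10 .
\]
For a $k$-cube $X$, let $t_X$ be the constant value of $c_0+\dots+c_k$ on $X$. Then $|\Phi^0-t_X|\le0.1\Delta_k$ on $X$. If $X'$ is another $k$-cube, consider the first index $l\le k$ at which $c_l$ differs on $X$ and $X'$. This gives $|t_X-t_{X'}|\ge0.9\Delta_l\ge0.9\Delta_k$.

Fix a smooth $\psi$ that equals $1$ on $[-0.1,0.1]$ and is supported in $(-0.4,0.4)$. Given numbers $u_X$ with $|u_X|\le Ch_{k-1}^e$ for $k$-cubes $X$, define
\[
b(t)=\sum_{k\ge1}\ \sum_{k\text{-cubes }X}u_X\,\psi\Big(\frac{t-t_X}{\Delta_k}\Big).
\]
For fixed $k$ the summands have disjoint supports. So the series converges in $C^{s_2}$, with
\[
\|b\|_{C^{s_2}}\le C\sum_{k\ge1}h_{k-1}^e\Delta_k^{-s_2}\le C\sum_{k\ge1}h_{k-1}^{e-\theta\kappa s_2}<\infty
\]
by \eqref{eq-theta}. The bound does not depend on $f$. Moreover $b(\Phi^0(x))=\sum_{k\ge1}u_{X_k(x)}$. Thus every function in \eqref{eq-sums} has the form $b\circ\Phi^0$.

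The first sum in \eqref{eq-limit} now has the shape \eqref{eq-form}, where the subtracted terms have zero tables. For the second sum, write each $x^\beta$ as a fixed linear combination of powers $\ip{w}{x}^l$ with $l=|\beta|$. The expression $(t+iY)^{l+1}$ is a polynomial in $i$ whose linear coefficient is $(l+1)t^lY$. By interpolation, $t^lY$ is therefore a fixed linear combination of $(t+iY)^{l+1}$ for $i=0,\dots,l+1$. So the second sum also has the shape \eqref{eq-form}, with monomial decoders and with multiples of $b$ as tables. After relabelling, \eqref{eq-form} holds on all of $[0,1)^n$ with the discontinuous encoder $\Phi^0$. Nothing so far depends on $\eps$.

\medskip\noindent\emph{Step 5: smoothing the encoder.}
Put $\eta_k=\eps2^{-k-2}/n$. The $k$th term of $\phi^0_p$ in \eqref{eq-step} is a step function with values in $[0,\Delta_{k-1}]$, and it jumps only at multiples of $h_k$. Fix a smooth nondecreasing $\omega$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Replace the jump at $ih_k$, for $0<i<1/h_k$, by the same multiple of $\omega((t-ih_k)/(\eta_kh_k))$, and extend by constants outside $[0,1)$.

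This changes the term only on the open intervals $(ih_k-\eta_kh_k,\,ih_k)$, whose total length is at most $\eta_k$. Outside these intervals the new term has zero derivative. Its $C^{s_1}$ norm is at most $C\Delta_{k-1}(\eta_kh_k)^{-s_1}$, and for $k\ge1$ this is at most
\[
C\eps^{-s_1}2^{ks_1}h_{k-1}^{\kappa-\theta s_1}.
\]
By \eqref{eq-theta} and \eqref{eq-scales} these bounds are summable. So the new terms add up to a function $\phi_p\in C^{s_1}(\R)$ with $\|\phi_p\|_{C^{s_1}}\le c\,\eps^{-s_1}$.

Let $K$ be $[0,1-\eps/(2n)]$ with all these open intervals removed. Then $K$ is compact and $|K|\ge1-\eps/n$, so $|K^n|\ge1-\eps$. On $K$ we have $\phi_p=\phi_p^0$ and $\phi_p'=0$. Hence \eqref{eq-form} holds on $K^n$.
\end{proof}

Lebesgue measure can be replaced by any Borel probability measure $\mu$ on $I^n$. Extend $f$ to $[-1,2]^n$ with comparable norm, and apply the theorem to a fixed multiple of $x\mapsto f(2x-u)$, where $u\in I^n$. After an affine change of the inputs, this represents $f$ at every $x$ with $(x+u)/2\in K^n$. For uniformly random $u$, each $x$ fails this condition with probability at most $2^n\eps$. So for some $u$, independent of $f$, the exceptional set has $\mu$-measure at most $2^n\eps$.

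The next theorem shows that the threshold \eqref{eq-D} is the right one. Part (a) is the entropy obstruction of \citet{vitushkin54}, in the form due to \citet{kt}, adapted to allow an exceptional set.

\begin{myth}[Necessary Smoothness of the Target]\label{th-lower}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $N$, $B$ and an integer $s\ge1$. Suppose that every $f\in U_r$ agrees, on some set of measure at least $3/4$, with a network in $V_N^s$ whose weights, biases and $C^s$ norms are at most $B$. Then $r\ge ns$.
\item[(b)] Fix vectors $w_q$, decoders $g_q\in C^{s_3}$, a compact $K\subset I$ with $|K|>0$, and a $C^{s_1}$ encoder that is flat on $K$. Suppose that every $f\in U_r$ satisfies \eqref{eq-form} on $K^n$ for some tables with $\|b_q\|_{C^{s_2}}\le B$. Then $r\ge s_2\max(s_1,n)+s_3-1$.
\end{enumerate}
\end{myth}

\begin{proof}
We begin with a counting argument. Fix an integer $0\le l<r$. Let $\psi$ be smooth and supported in the open unit cube, with $\partial_1^l\psi=1$ on a set of measure $0.9$. Divide a cube $X\subset I^n$ of side $H$ into $M=(H/\rho)^n$ cells of side $\rho$, with lower corners $x^i$. For a small constant $c_0$ and any signs, the function
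\[
f(x)=c_0\rho^r\sum_{i=1}^M\pm\,\psi\big((x-x^i)/\rho\big)
\]
lies in $U_r$. On a fixed nine tenths of each cell, which we call its plateau, $\partial_1^lf=\pm2\delta$ with $\delta=c_0\rho^{r-l}/2$.

Suppose that a finite set $\mathcal G$ of measurable functions contains, for every choice of signs, a function within $\delta$ of $\partial_1^lf$ on three quarters of $X$. Fix $G\in\mathcal G$ and choose the signs at random. Consider the fraction of $X$ that lies in a plateau and satisfies $|G-\partial_1^lf|\le\delta$. It is a sum of $M$ independent variables in $[0,1/M]$, and its mean is at most $0.45$. For $G$ to serve these signs it must be at least $0.65$. By Hoeffding's inequality this has probability at most $\exp(-0.08M)$. Hence
\begin{equation}\label{eq-count}
\log|\mathcal G|\ge0.08\,(H/\rho)^n .
\end{equation}
On the other hand, on an interval of length $\ell$, the functions with $\|g\|_{C^s}\le B$ have a uniform $\delta$-net whose size has logarithm at most
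\begin{equation}\label{eq-net}
C(1+\ell\delta^{-1/s})\log(1/\delta).
\end{equation}
To see this, round the Taylor coefficients on subintervals of length proportional to $\delta^{1/s}$.

(a) Take $l=0$ and $H=1$. The inputs to all units stay in a bounded interval. Changing the weights, biases and transfer functions by at most $\delta'$ changes the output by at most $C\delta'$. So \eqref{eq-count} and \eqref{eq-net} give $\rho^{-n}\le C\rho^{-r/s}\log(1/\rho)$. Letting $\rho\to0$ gives $r\ge ns$.

(b) Suppose that $r<D$, and take $l=s_3-1$. By increasing $r$ and adjusting $c_0$, we may assume that $l<r<D$. Two $C^1$ functions that agree on a set have equal gradients almost everywhere on it, and $b_q\circ\Phi$ has zero gradient on $K^n$. So for smooth $f$ we can differentiate \eqref{eq-form} $l$ times in succession, obtaining
\[
\partial_1^lf(x)=\sum_qw_{q,1}^l\,g_q^{(l)}\big(\ip{w_q}{x}+b_q(\Phi(x))\big)\qquad\text{for almost every }x\in K^n .
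\]
Since $g_q^{(l)}$ is $C^1$, the right side is Lipschitz in the tables for the uniform norm.

Let $X$ be centred at a point whose coordinates are density points of $K$. For small $H$, the set $K^n$ fills three quarters of $X$. The zeros of $\phi_p'$ accumulate at the $p$th coordinate of the centre, so the derivatives of $\phi_p$ of orders $1,\dots,s_1$ vanish there. Hence $\Phi(X)$ lies in an interval of length $CH^{s_1}$. With $\lambda=(r-l)/s_2$, \eqref{eq-count} and \eqref{eq-net} give
\[
(H/\rho)^n\le C\big(1+H^{s_1}\rho^{-\lambda}\big)\log(1/\rho).
\]
Keeping $H$ fixed as $\rho\to0$ gives $\lambda\ge n$. Taking $H=\rho\lceil\log(1/\rho)\rceil$ and using $n\ge2$ gives $\lambda\ge s_1$. So $r\ge D$, a contradiction.
\end{proof}

Theorem~\ref{th-main} gives every finite order of smoothness, with a size that depends on the order. This dependence is unavoidable. The proof is the count of derivatives that goes back to Hilbert and \citet{ostrowski}, applied almost everywhere.

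\begin{myth}[Infinite Smoothness Is Impossible]\label{th-infinite}
There is an entire function $f$ such that, if a network in $V_N^s$ agrees with $f$ on a set of positive measure, then
\[
\binom{n+s}{n}-1\le Ns+(N+1)(N+n).
\]
In particular, no finite network with $C^\infty$ transfer functions agrees with $f$ on such a set.
\end{myth}

\begin{proof}
Let $f=\sum c_\beta x^\beta$, where the real coefficients are algebraically independent over $\mathbb Q$ and decay fast enough for $f$ to be entire. A nonzero rational polynomial in the derivatives of $f$ is an analytic function that does not vanish at $0$, so it vanishes only on a null set. There are countably many such polynomials. Hence the numbers $\partial^\beta f(x)$ are algebraically independent for almost every $x$.

At almost every point of the set of agreement, the network has the same derivatives as $f$ up to order $s$. Fix a point with both properties. By the chain rule, the $\binom{n+s}{n}-1$ derivatives of orders $1,\dots,s$ are integer polynomials in at most $(N+1)(N+n)$ weights and $Ns$ values of derivatives of transfer functions. Comparing transcendence degrees gives the inequality. Since $n\ge2$, it fails for fixed $N$ and large $s$.
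\end{proof}

Finally, an exact representation turns approximation in $n$ variables into approximation in one.

\begin{myth}[Approximation Through a Scalar Bottleneck]\label{th-approx}
In the setting of Theorem~\ref{th-main}, for every $f\in U_r$ and every $N$ there are $\tilde b_1,\dots,\tilde b_Q\in S_{N,1}$ such that
\[
\sup_{x\in K^n}\Big|f(x)-\sum_{q=1}^Qg_q\big(\ip{w_q}{x}+\tilde b_q(\Phi(x))\big)\Big|\le cN^{-s_2},
\]
with $c$ independent of $f$, $N$ and $\eps$.
\end{myth}

\begin{proof}
On $K^n$ we have $\Phi=\Phi^0$, which takes values in $I$ by Step 4. Apply Theorem~\ref{th-shallow} with one variable to each $b_q$ on $I$, and use the fact that the decoders are Lipschitz on bounded sets.
\end{proof}

For example, take $s_1=n$, $s_3=1$ and $m=ns_2+1$. The error on the unit ball of $W^{m,\infty}(I^n)$ is then $cN^{-(m-1)/n}$. This is within one derivative of Theorem~\ref{th-shallow}, although every adjustable unit sees only the single fixed $C^n$ feature $\Phi(x)$.

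\section{Discussion}

The usual objection to Kolmogorov's theorem is that exact representation at fixed size forces the transfer functions to be rough. Theorem~\ref{th-main} shows that this objection disappears once an arbitrarily small fraction of the inputs may be ignored. In that sense it answers the question of \citet{liu}: three hidden layers give any finite smoothness, for all sufficiently smooth targets at once.

The two proposals of \citet{mccane} both appear in the proof. A space-filling code reduces the input to one number, and residuals are fitted in sequence. Here the successive corrections are stored at different scales of the same tables, so they need no further layers. The connection from the input to the last layer is essential to the construction, since the encoder has zero gradient on $K^n$ and cannot carry the derivatives of the target.

Several questions remain. The set $K^n$ is nowhere dense and the encoder's norm bound grows as $\eps\to0$, so our results do not decide the classical problem of $C^1$ superposition on the whole cube \citep{vitushkin04}. The threshold \eqref{eq-D} is sharp, apart from the case of equality, for fixed decoders and a fixed flat encoder. For arbitrary $C^s$ networks we only place it between $ns$ and $s\max(s,n)+s-1$. These two values coincide for $s=1$ and differ by $s-1$ for $s\le n$. We do not know whether two hidden layers could suffice. Lastly, the construction is not a learning algorithm. Its constants are large, and the rounding in Step 3 makes the tables depend discontinuously on the target.

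\begin{thebibliography}{99}

\bibitem[Alberti(1991)]{alberti}
G.~Alberti. A Lusin type theorem for gradients. \emph{Journal of Functional Analysis}, 100:110--118, 1991.

\bibitem[Fridman(1967)]{fridman}
B.~L. Fridman. An improvement in the smoothness of the functions in A.~N. Kolmogorov's theorem on superpositions. \emph{Doklady Akademii Nauk SSSR}, 177:1019--1022, 1967.

\bibitem[Girosi and Poggio(1989)]{girosi}
F.~Girosi and T.~Poggio. Representation properties of networks: Kolmogorov's theorem is irrelevant. \emph{Neural Computation}, 1:465--469, 1989.

\bibitem[Henkin(1964)]{henkin}
G.~M. Henkin. Linear superpositions of continuously differentiable functions. \emph{Doklady Akademii Nauk SSSR}, 157:288--290, 1964.

\bibitem[Kolmogorov(1957)]{kolmogorov}
A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Doklady Akademii Nauk SSSR}, 114:953--956, 1957.

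\bibitem[Kolmogorov and Tikhomirov(1959)]{kt}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem[Liu et~al.(2024)]{liu}
Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y. Hou and M.~Tegmark. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756, 2024.

\bibitem[Maiorov and Pinkus(1999)]{maiorov}
V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25:81--91, 1999.

\bibitem[McCane and Szymanski(2018)]{mccane}
B.~McCane and L.~Szymanski. Some approximation bounds for deep networks. arXiv:1803.02956, 2018.

\bibitem[Mhaskar(1996)]{mhaskar}
H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation}, 8:164--177, 1996.

\bibitem[Ostrowski(1920)]{ostrowski}
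A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Mathematische Zeitschrift}, 8:241--298, 1920.

\bibitem[Samadi et~al.(2024)]{samadi}
M.~E. Samadi, Y.~M\"uller and A.~Schuppert. Smooth Kolmogorov Arnold networks enabling structural knowledge representation. arXiv:2405.11318, 2024.

\bibitem[Schmidt-Hieber(2021)]{schmidthieber}
J.~Schmidt-Hieber. The Kolmogorov--Arnold representation theorem revisited. \emph{Neural Networks}, 137:119--126, 2021.

\bibitem[Vitushkin(1954)]{vitushkin54}
A.~G. Vitushkin. On Hilbert's thirteenth problem. \emph{Doklady Akademii Nauk SSSR}, 95:701--704, 1954.

\bibitem[Vitushkin(1964)]{vitushkin64}
A.~G. Vitushkin. A proof of the existence of analytic functions of several variables not representable by linear superpositions of continuously differentiable functions of fewer variables. \emph{Doklady Akademii Nauk SSSR}, 156:1258--1261, 1964.

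\bibitem[Vitushkin(2004)]{vitushkin04}
A.~G. Vitushkin. On Hilbert's thirteenth problem and related questions. \emph{Russian Mathematical Surveys}, 59(1):11--25, 2004.

\end{thebibliography}

\end{document}
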